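# Uniform weak synchronization in heterogeneous multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoorvogel, Saberi and Liu showed that linear protocols which synchronize every network with a directed spanning tree make the network signals converge to zero on every graph. This paper determines when the convergence is uniform in the graph. We consider finitely many continuous-time linear models, each usable any number of times, and require synchronization of all exchanged variables. First, it suffices to assume synchronization on leader–follower pairs and directed rings. Second, for bounded in-degrees and bounded initial states, the convergence is uniform over all graphs of all sizes if and only if the protocols are string stable. In that case the network signals are $O(t^{-1/4})$, and this exponent cannot be improved in general. If there are synchronous modes and all of them are simple, uniformity is automatic and the worst case is exactly of order $t^{-1/2}$.

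## 1 Introduction

Many protocols for multi-agent systems (MAS) depend on bounds for the Laplacian spectrum, and such bounds tend to fail as the network grows [14]. Scale-free protocols avoid these bounds but assume a directed spanning tree, see for instance [8]. Stoorvogel, Saberi and Liu [13] removed this last assumption by introducing *weak synchronization*: the signal that each agent receives from the network tends to zero. Their main result, Theorem 2 of [13], says that scale-free output synchronization and scale-free weak synchronization are equivalent for linear protocols. It leaves two issues.

- The hypothesis involves every graph with a spanning tree.
- The conclusion concerns one graph at a time. If the network is unknown, it gives no time after which the signals are small.

For classical synchronization there is in general no such time, because information needs arbitrarily long to cross a long path. Weak synchronization is a local property and can behave better.

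In the setting described in the abstract, Theorem 1 weakens the hypothesis to pairs and rings. Theorem 2 gives a necessary and sufficient condition for graph-independent decay. It also shows a gap: either uniform decay fails for some degree bound, or it holds at rate $t^{-1/4}$ for every degree bound. Theorem 3 gives lower bounds and exact rates.

The closest quantitative results known to us are those of Paunonen and Seifert [9, 10]. For chains and cycles of identical agents whose coupling has a scalar characteristic function, they obtain rates such as $(t^{-1}\log t)^{1/2}$, and $t^{-1/2}$ under additional monotonicity assumptions. Here the graph is arbitrary and the agents are heterogeneous and multivariable. Both features of the agents are needed for the exact rate $t^{-1/4}$ to occur.

Several ideas below come from elsewhere. The common internal model is that of [16]. Joint spectral radii were applied to heterogeneous platoons in [7]. Our scalar Fourier estimate follows the method of Thomée [15], and the role of commutativity is analogous to Brenner's theorem on hyperbolic systems [3]. We also adapt a numerical range argument for Hermitian operators [2] and a reachability argument on compact groups [4].

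## 2 Communication network and graph

A graph on $N$ nodes is given by weights $a_{jl}\ge0$ with $a_{jj}=0$, where $a_{jl}>0$ means that $j$ receives information from $l$. The in-degree of $j$ is $\sum_l a_{jl}$, and $L$ is the Laplacian. If there is a directed spanning tree, then $\ker L=\operatorname{span}\{\mathbf 1\}$. If all in-degrees are at most $d$, then
$$P=I-L/d$$
is stochastic, and its eigenvalue $1$ has algebraic multiplicity $\dim\ker L$.

A *pair* has two nodes and one edge. In a *ring*, node $j$ receives only from node $j+1$ modulo $N$, and all edges have the same weight. A *path* is a ring with one edge removed.

We write $\rho$ for the spectral radius. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on the models and on $d$, but never on the graph. We use standard analytic perturbation theory [5] and three facts about complex matrices.

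- **(M1)** An irreducible semigroup containing $I$ spans the full matrix algebra (Burnside). If all its elements have $\rho\le1$, it is bounded, since their traces against a basis taken from the semigroup are bounded.
- **(M2)** A bounded semigroup on which $|\det|=1$ has a compact group as its closure. Hence it is unitary for some inner product.
- **(M3)** If all finite products from a bounded set of matrices have $\rho\le1$, then the largest norm of a product of $n$ factors grows subexponentially in $n$ (Berger–Wang [1]).

## 3 Weak and uniform weak synchronization of MAS

Let $\Sigma$ be a finite set of models. Model $\sigma$ describes an agent together with its linear protocol. If node $j$ carries model $\sigma$, then
$$\dot x_j=A_\sigma x_j-B_\sigma\zeta_j,\qquad z_j=H_\sigma x_j\in\mathbb R^q,\qquad \zeta_j=\sum_l a_{jl}(z_j-z_l).\tag{1}$$
Up to a sign, this is the closed-loop form used in [13]. A *network* is a graph with any assignment of models to nodes. Unobservable states do not affect $z$ or $\zeta$, so we factor them out and take each $(H_\sigma,A_\sigma)$ observable.

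**Definition 1.** A network *synchronizes* if $z_j-z_l\to0$ for all $j,l$ and all initial states. The models achieve *scale-free synchronization* if every network with a directed spanning tree synchronizes. They achieve *scale-free weak synchronization* if $\zeta_j\to0$ in every network, for all $j$ and all initial states.

**Remark 1.** Two conventions matter when comparing with [13]. Models may be repeated, as in the examples of that paper. Also, $z$ contains everything that is exchanged. For non-collaborative protocols it is just the output. For collaborative protocols we ask that the exchanged protocol variables synchronize too, which [13] does not require. The design of [8] has this property.

**Definition 2.** Let $R_d(t)\in[0,\infty]$ be the supremum of $\|\zeta_j(\tau)\|$ over all $\tau\ge t$, all networks with in-degrees at most $d$, all nodes $j$, and all initial states with $\max_l\|x_l(0)\|\le1$. The models achieve *uniform weak synchronization* if $R_d(t)\to0$ as $t\to\infty$ for every $d>0$.

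For a weight $d>0$, put
$$F_\sigma=A_\sigma-dB_\sigma H_\sigma,\qquad b_\sigma(s)=H_\sigma(sI-F_\sigma)^{-1},\qquad T_\sigma(s)=d\,b_\sigma(s)B_\sigma .$$
For a word $w=w_1\cdots w_n$ over $\Sigma$, let $|w|=n$ and $T_w=T_{w_1}\cdots T_{w_n}$. This is the transfer matrix along a path.

**Definition 3.** The models are *string stable* if $\sup_w\|T_w\|_{H_\infty}<\infty$ for every $d>0$.

A network with models $\sigma_1,\dots,\sigma_N$ and in-degrees at most $d$ has characteristic polynomial
$$\det\big(I-\mathcal T(s)\big)\prod_j\det(sI-F_{\sigma_j}),\qquad \mathcal T=\operatorname{diag}(T_{\sigma_j})\,(P\otimes I).\tag{2}$$
For a ring of weight $d$ carrying the word $w$, the first factor is $\det(I-T_w)$. A single node gives the same formula for $|w|=1$.

Three lemmas prepare the first theorem.

**Lemma 1.** *Suppose all pairs and rings synchronize.*

1. *Every $F_\sigma$ is Hurwitz, for every $d>0$.*
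2. *There are an observable pair $(H,S)$, where $S$ has purely imaginary spectrum, and injective matrices $\Pi_\sigma$ with $A_\sigma\Pi_\sigma=\Pi_\sigma S$ and $H_\sigma\Pi_\sigma=H$. The range of $\Pi_\sigma$ is the spectral subspace of $A_\sigma$ for $\operatorname{Re}s\ge0$.*
3. *For each nonempty word $w$, the zeros of $\det(I-T_w)$ in $\operatorname{Re}s\ge0$ are the eigenvalues of $S$, with their algebraic multiplicities.*

We call the eigenvalues of $S$ the *synchronous modes*. The matrix $S$ may be empty.

*Proof.* Take a pair with its leader at zero. The follower's output decays, so $F_\sigma$ is Hurwitz by observability. Letting $d\to0$ shows that $A_\sigma$ has no eigenvalue with $\operatorname{Re}s>0$.

Let the leader have model $\sigma'$. On the non-decaying subspace of $A_{\sigma'}$, solve the Sylvester equation $\Pi A_{\sigma'}=F_\sigma\Pi+dB_\sigma H_{\sigma'}$. For a leader trajectory $x$ in that subspace, $\Pi x$ is a follower trajectory. The output difference tends to zero and contains only non-decaying exponentials, so it vanishes. Thus $H_\sigma\Pi=H_{\sigma'}$ and $A_\sigma\Pi=\Pi A_{\sigma'}$ on the subspace. Observability makes $\Pi$ injective. Exchanging the two models shows that their non-decaying subspaces have equal dimension, which proves part 2.

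On the non-decaying subspace of a ring, all output differences vanish for the same reason. Hence $\zeta=0$ there, and this subspace consists exactly of the states $x_j=\Pi_{\sigma_j}\xi$ with a common $\xi$. Part 3 follows from (2). ∎

**Lemma 2.** *Let $M(s)$ be a matrix function analytic near $s_0$, with $\det(I-M)\not\equiv0$ and $\rho(M(s))\le1$ for $\operatorname{Re}(s-s_0)\ge0$. Then the order of the zero of $\det(I-M)$ at $s_0$ is the algebraic multiplicity of $1$ as an eigenvalue of $M(s_0)$.*

*Proof.* Each eigenvalue tending to $1$ has a Puiseux expansion $1+a(s-s_0)^\alpha+\cdots$ with $a\ne0$ and $\alpha>0$. Considering all branches gives $\operatorname{Re}(ae^{i\alpha(\phi+2\pi k)})\le0$ for $|\phi|\le\pi/2$ and $k\in\mathbb Z$. If $\alpha$ is not an integer, these numbers sum to zero over a period in $k$. They then vanish for all $\phi$, which is impossible. An integer $\alpha\ge2$ is impossible because $\alpha\phi$ covers a full circle. So $\alpha=1$. ∎

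**Lemma 3.** *Suppose all pairs and rings synchronize. Fix $d>0$ and $s$ with $\operatorname{Re}s\ge0$, and let $r\ge0$ be the algebraic multiplicity of $s$ in $S$. Among the composition factors of $\mathbb C^q$ under $\{T_\sigma(s)\}$, exactly $r$ are one-dimensional with every $T_\sigma(s)$ acting as $1$. Each other factor has a norm in which $\|T_\sigma(s)\|<1$ for all $\sigma$.*

*Proof.* We first show that $\rho(T_w)\le1$ on the closed right half plane. Otherwise, since $T_w(\infty)=0$, there is a point of the open half plane where $T_w$ has an eigenvalue $\mu_0$ of modulus one. By Hurwitz's theorem, $\det(\mu I-T_w)$ has a zero in the open half plane for some root of unity $\mu$ near $\mu_0$. Then so does $\det(I-T_w^k)$ for some $k$, contradicting Lemma 1. By Lemmas 1 and 2, the eigenvalue $1$ of $T_w(s)$ now has multiplicity $r$ for every nonempty $w$.

Let $U_\sigma$ be the matrix $T_\sigma$ for the weight $2d$. Direct calculation gives $T_\sigma(2I-U_\sigma)=U_\sigma$, so
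$$T_\sigma=\sum_{k\ge1}2^{-k}U_\sigma^k.\tag{3}$$
Since also $U_\sigma=2T_\sigma(I+T_\sigma)^{-1}$, the two families have the same invariant subspaces at $s$. By (M1), each composition factor has a norm in which all $U_\sigma$, and hence all $T_\sigma$, have norm at most one.

Suppose $\|T_\sigma\|=1$ on some factor. Choose a unit vector $y$ and a unit functional $f$ with $f(T_\sigma y)=1$. By (3), $f(U_\sigma^ky)=1$ for all $k\ge1$, and so $f(T_\sigma^ny)=1$ for all $n\ge1$. The only possible eigenvalue of $T_\sigma$ on the unit circle is $1$. Hence, on the direct sum of all factors, $T_\sigma^n$ converges to a projection $E$ of rank $r$. It is nonzero on the chosen factor.

For every word $w$, the limit $T_wE$ of $T_wT_\sigma^n$ has at least $r$ eigenvalues equal to $1$. On each factor its rank is at most that of $E$. Therefore $\operatorname{tr}(T_wE)=\operatorname{rank}E$ on each factor.

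On the chosen factor, the functional $X\mapsto\operatorname{tr}(XE)/\operatorname{rank}E$ equals $1$ on all products. By (M1) it is multiplicative on the full matrix algebra. So the factor is one-dimensional and all models act on it as $1$. Counting the eigenvalue $1$ gives exactly $r$ such factors. ∎

**Theorem 1.** *For the models (1), the following are equivalent:*

- *all pairs and rings synchronize;*
- *scale-free synchronization is achieved;*
- *scale-free weak synchronization is achieved.*

*Proof.* The third property implies the second because $\ker L=\operatorname{span}\{\mathbf 1\}$ when there is a spanning tree. The second clearly implies the first.

Assume the first property and take any network, with in-degrees at most $d$. Let $k=\dim\ker L$. By Lemma 3, for $\operatorname{Re}s\ge0$ the matrix $\mathcal T(s)$ is similar to a block triangular matrix with $r$ diagonal blocks equal to $P$. The other diagonal blocks are strict contractions for the maximum norm over the nodes. Thus $\rho(\mathcal T(s))\le1$, and the eigenvalue $1$ has multiplicity $kr$.

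By Lemma 2 and (2), the network has exactly $k\dim S$ eigenvalues with $\operatorname{Re}s\ge0$. The states $x_j=\gamma_j\Pi_{\sigma_j}\xi$ with $\gamma\in\ker L$ span an invariant subspace of this dimension. On it $\zeta=0$ and the spectrum is imaginary. It is therefore the whole non-decaying subspace, and $\zeta\to0$. ∎

## 4 Dynamic behavior of the network signals along paths

From now on we assume scale-free synchronization. For an infinite word $w=w_0w_1\cdots$, define kernels $k_n(t)$ by their Laplace transforms
$$\hat k_0=d\,b_{w_0},\qquad \hat k_n=d\,(T_{w_0}-I)\,T_{w_1}\cdots T_{w_{n-1}}b_{w_n}\quad(n\ge1).$$
Put $\mathcal R(t)=\sup_w\sum_n\|k_n(t)\|$. The next lemma expresses every network as an average of paths.

**Lemma 4.** *The function $\mathcal R$ is locally bounded, and*
$$q^{-1}\sup_{\tau\ge t}\mathcal R(\tau)\le R_d(t)\le\sup_{\tau\ge t}\mathcal R(\tau).\tag{4}$$
*There are $0<\alpha<\beta$ such that, uniformly in $w$,*
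$$\|k_n(t)\|\le Ce^{-c(n+t)}\quad\text{unless }\alpha t\le n\le\beta t,\tag{5}$$
$$\sum_{N<n\le2N}\|k_n\|_{L^1}\le CN\,R_d(N/\beta)+Ce^{-cN}.\tag{6}$$

*Proof.* The impulse responses of $b_\sigma$ and $T_\sigma$ are bounded by $Ce^{-\gamma t}$ for some $\gamma>0$. Hence for $n\ge1$,
$$\|k_n(t)\|\le C^{n+1}e^{-\gamma t}\Big(\frac{t^n}{n!}+\frac{t^{n-1}}{(n-1)!}\Big).$$
This gives local boundedness. Using $t^n/n!\le a^{-n}e^{at}$, first with $a=\gamma/2$ and then with $a=2C$, gives (5).

In any network, $\hat z_j=b_{\sigma_j}x_j(0)+T_{\sigma_j}\sum_lP_{jl}\hat z_l$ and $\zeta_j=d(z_j-\sum_lP_{jl}z_l)$. Let $j_0=j,j_1,\dots$ be the Markov chain with transition matrix $P$, and let $w_n$ be the model at $j_n$. Iteration gives
$$\zeta_j(t)=\mathbb E\sum_n k_n(t)\,x_{j_n}(0),$$
which proves the upper bound in (4).

On a path with nodes $0,\dots,N$, weight $d$ and leader $N$ at zero, we have $\zeta_0(t)=\sum_{n<N}k_n(t)x_n(0)$. Choose the unit vectors $x_n(0)$ to maximize the best of the $q$ coordinates, and let $N\to\infty$. This proves the lower bound. Finally, (6) follows from (4) and (5) by integrating over $N/\beta\le t\le2N/\alpha$. ∎

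At an imaginary point that is not a synchronous mode, rescaling the norms of Lemma 3 gives one norm on $\mathbb C^q$ in which all $T_\sigma$ are strict contractions. This persists at nearby points. By compactness and strict properness, for nonempty $w$,
$$\|T_w(i\nu)\|\le C\theta^{|w|}/(1+|\nu|)\tag{7}$$
outside any fixed neighborhood of the synchronous modes.

For the rest of this section, let $S$ be diagonalizable and fix a synchronous mode $i\omega$. **We move it to the origin**, writing $T_w(s)$ for $T_w(i\omega+s)$, and likewise for $b_\sigma$ and $\hat k_n$. Let
$$V=H\ker(i\omega I-S)\subset\mathbb C^q .$$
By observability, $\dim V$ is the multiplicity of the mode. By Lemma 1, every $T_\sigma(0)$ is the identity on $V$. By Lemma 3, the induced maps on $\mathbb C^q/V$ are strict contractions in a common norm. Consequently all $T_\sigma(0)$ have norm at most one for some norm on $\mathbb C^q$, and for small complex $s$,
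$$\|T_w(s)\|\le Ce^{C|w||s|}.\tag{8}$$

Let $E_w$ be the spectral projection of $T_w(0)$ onto $V$. Define the *delay matrix* of a nonempty word $w$ by
$$K_w=-E_wT_w'(0)|_V .$$
For each fixed $w$, splitting off the eigenvalues near $1$ gives
$$T_w(s)^n=J_w(s)\Lambda_w(s)^nE_w(s)+O(\theta^n),\qquad \Lambda_w(s)=I-sK_w+O(s^2).\tag{9}$$
Here $J_w(s):V\to\mathbb C^q$ and $E_w(s):\mathbb C^q\to V$ are analytic. Their product $J_w(s)E_w(s)$ is the spectral projection, and $E_w(s)J_w(s)=I$. At $s=0$ they are the inclusion and $E_w$. The constants in (9) depend on $w$.

We will also use
$$T_{w_1\cdots w_n}=(T_{w_0}-I)^{-1}\hat k_nB_{w_n},\qquad \|(T_\sigma(s)-I)^{-1}\|\le C/|s|.\tag{10}$$
The bound holds near zero because $(I-T_\sigma(s))^{-1}=I+dH_\sigma((i\omega+s)I-A_\sigma)^{-1}B_\sigma$ has at most a simple pole there.

**Lemma 5.** *There is $\kappa>0$ such that, for every $w$, the eigenvalues of $K_w$ are real and at least $\kappa|w|$.*

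*Proof.* Choose $a$ so that $\|T_\sigma(s)\|\le\frac12$ for $|s|=a$, $\operatorname{Re}s\ge0$, and put $\kappa=(\log2)/a$. The matrix $e^{\kappa|w|s}T_w(s)$ has $\rho\le1$ on the boundary of this half disc. The maximum principle, applied to the traces of its powers, gives $\rho\le1$ inside. By (9), each eigenvalue $\lambda$ of $K_w$ therefore satisfies $\operatorname{Re}(e^{i\phi}\lambda)\ge\kappa|w|\cos\phi$ for $|\phi|\le\pi/2$. Take $\phi=\pm\pi/2$ and $\phi=0$. ∎

Call the delay matrices for a given weight and mode *symmetrizable* if one inner product on $V$ makes them all self-adjoint. In that case (9) has a version that is uniform in the word.

**Lemma 6.** *Suppose the delay matrices for the weight $d$ are symmetrizable. For every infinite word there are matrix functions $Y_n,M_n,Z_n$ with*
$$T_{w_n}Y_n=Y_{n-1}M_n,\qquad T_{w_1\cdots w_n}=Y_0M_1\cdots M_nZ_n+O(\theta^n),\qquad M_n(s)=I-sG_n+O(s^2).$$
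*These functions, and left inverses of the $Y_n$, are analytic and bounded on a fixed disc about zero, uniformly in $n$ and $w$. Moreover, $Y_n(0)$ is the inclusion of $V$, and $G_n$ is a real linear combination of delay matrices with $G_n\ge\frac\kappa2I$.*

*Proof.* Use block form with respect to $V$ and a complement. At zero, $T^{11}_\sigma=I$, $T^{21}_\sigma=0$ and $\|T^{22}_\sigma\|<1$. For small $s$, the maps
$$\Gamma\mapsto(T^{21}_\sigma+T^{22}_\sigma\Gamma)(T^{11}_\sigma+T^{12}_\sigma\Gamma)^{-1}$$
are uniform strict contractions of a small ball into itself. Let $\Gamma_n(s)$ be the limit of their compositions along $w_{n+1}w_{n+2}\cdots$. It is analytic, and $\Gamma_n(0)=0$. Then
$$T_{w_n}\begin{pmatrix}I&0\\ \Gamma_n&I\end{pmatrix}=\begin{pmatrix}I&0\\ \Gamma_{n-1}&I\end{pmatrix}\begin{pmatrix}M_n&T^{12}_{w_n}\\0&W_n\end{pmatrix},$$
where $M_n=T^{11}_{w_n}+T^{12}_{w_n}\Gamma_n$ and $W_n=T^{22}_{w_n}-\Gamma_{n-1}T^{12}_{w_n}$.

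On a smaller disc, $\|W_n\|\le\theta$ and $\|M_n^{-1}\|\le\theta^{-1/2}$. The first two identities of the lemma thus hold with the bounded functions
$$Y_n=\begin{pmatrix}I\\ \Gamma_n\end{pmatrix},\qquad Z_n=\Big(I\quad \sum_{k\le n}(M_k\cdots M_n)^{-1}T^{12}_{w_k}W_{k+1}\cdots W_n\Big).$$

It remains to adjust $D_n=-M_n'(0)$. For a periodic word with period $u$, differentiate $T_uY_0=Y_0M_1\cdots M_{|u|}$ at zero and apply $E_u$. This gives $K_u=D_1+\dots+D_{|u|}$. Changing letters more than $k$ places after position $n$ changes $\Gamma_n$ by $O(\theta^k)$. By Cauchy's estimate, the same is true of $D_n$. For any word we therefore have, uniformly,
$$D_{n+1}+\dots+D_{n+\ell}=K_{w_{n+1}\cdots w_{n+\ell}}+O(1).\tag{11}$$

Let $\pi$ be a real-linear projection onto the real span of the delay matrices. Put $G_n=\ell^{-1}\pi(D_n+\dots+D_{n+\ell-1})$. By (11) and Lemma 5, $G_n\ge\frac\kappa2I$ for a large fixed $\ell$.

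The sums $\Theta_n=\sum_{k\le n}(D_k-G_k)$ are bounded. Indeed, their $\pi$-part telescopes, and the remainder is bounded by (11). Replacing $Y_n$, $M_n$, $Z_n$ by $Y_ne^{s\Theta_n}$, $e^{-s\Theta_{n-1}}M_ne^{s\Theta_n}$, $e^{-s\Theta_n}Z_n$ completes the proof. ∎

Symmetrizability controls the first-order terms only. The averaging in (3) turns it into damping at second order.

**Lemma 7.** *Suppose the delay matrices for the weight $2d$ are symmetrizable. Then, for the weight $d$, all words $w$ and all sufficiently small real $\delta$,*
$$\|T_w(i\delta)\|\le Ce^{-c|w|\delta^2}.$$

*Proof.* Let $U_w$ refer to the weight $2d$. By Lemma 6, the sets $\mathcal B_\delta=\{U_w(i\delta):|w|\le\lceil\delta^{-2}\rceil\}$ are bounded uniformly in small $\delta\ne0$. All products from such a set have $\rho\le1$.

Fix $\varepsilon>0$. We claim that for some $k$, independent of $\delta$, all products of $k$ elements of $\mathcal B_\delta$ have norm at most $e^{\varepsilon k}$. Otherwise, for each $k$ choose a $\delta_k$ for which this fails with $k!$ factors. By submultiplicativity, it then fails with $j$ factors for every $j\le k$. A Hausdorff limit of the sets $\mathcal B_{\delta_k}$ contradicts (M3).

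It follows that the norms
$$\|y\|_\delta=\sup_{|w|\ge0}e^{-\varepsilon\delta^2|w|}\|U_w(i\delta)y\|$$
satisfy $\|y\|\le\|y\|_\delta\le C_\varepsilon\|y\|$ and $\|U_\sigma(i\delta)\|_\delta\le e^{\varepsilon\delta^2}$. It suffices to show that, for a small fixed $\varepsilon$, we have $\|T_\sigma(i\delta)\|_\delta\le1-\varepsilon\delta^2$ for all $\sigma$ and all small $\delta\ne0$.

Suppose this fails for one $\sigma$ along a sequence $\delta\to0$ of constant sign, and drop the index $\sigma$. Choose a vector $y$ and a functional $f$, both of norm one for $\|\cdot\|_\delta$, with $f(T(i\delta)y)>1-\varepsilon\delta^2$. Put $\phi_k=f(U(i\delta)^ky)$, so that $|\phi_k|\le e^{k\varepsilon\delta^2}$. By (3), for small $\delta$,
$$\sum_{k\ge1}2^{-k}|\phi_k-1|^2=\sum_{k\ge1}2^{-k}|\phi_k|^2-2f(T(i\delta)y)+1\le7\varepsilon\delta^2.\tag{12}$$

Let $K$ and $E$ be the delay matrix and spectral projection of $U$ at zero. Choose a polynomial $p$ with $p(0)=p(1)=0$ and $p'(1)=1$, divisible by the square of the characteristic polynomial of $U(0)$ on $\mathbb C^q/V$. Then $p(U(i\delta))=-i\delta KE+O(\delta^2)$. By (12), $|f(p(U(i\delta))y)|\le C_p\sqrt\varepsilon\,|\delta|$, where $C_p$ does not depend on $\varepsilon$.

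Pass to a subsequence along which $y$, $f$ and the norms converge, and call the limiting norm $\|\cdot\|_0$. Since $U(0)^k\to E$, the limits satisfy
$$f(Ey)=1,\qquad\|Ey\|_0\le1,\qquad|f(KEy)|\le C_p\sqrt\varepsilon.\tag{13}$$

On $V$, the powers $U(i\delta)^{\lfloor\tau/|\delta|\rfloor}$ converge to $e^{\mp i\tau K}$. So these maps have $\|\cdot\|_0$-norm at most one for $\tau\ge0$. As $K$ is self-adjoint, almost periodicity extends this to all real $\tau$.

With $\kappa$ from Lemma 5 for the weight $2d$, the function $h(s)=e^{\kappa s}f(e^{-sK}Ey)$ is bounded on the right half plane. On the imaginary axis $|h|\le1$, so $|h|\le1$ throughout. Since $h(0)=1$, we get $\operatorname{Re}f(KEy)\ge\kappa$. This contradicts (13) once $C_p\sqrt\varepsilon<\kappa$. ∎

## 5 Scale-free protocols and uniform weak synchronization of heterogeneous MAS

We can now state the main results.

**Theorem 2.** *Consider finitely many models (1) that satisfy the equivalent conditions of Theorem 1. The following are equivalent.*

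- *(a) Uniform weak synchronization is achieved.*
- *(b) The models are string stable.*
- *(c) $S$ is diagonalizable, and the delay matrices are symmetrizable for every weight and every synchronous mode.*
- *(d) For every $d>0$ there is $C_d$ with $R_d(t)\le C_d(1+t)^{-1/4}$ for all $t\ge0$.*

**Theorem 3.** *Consider finitely many models (1) that satisfy the conditions of Theorem 1 and have at least one synchronous mode. Fix $d>0$. As $t\to\infty$:*

1. *$R_d(t)\ge ct^{-1/2}$.*
2. *If all synchronous modes are simple, then (c) holds and $R_d(t)\asymp t^{-1/2}$.*
3. *If (c) holds and there is only one model, then $R_d(t)\asymp t^{-1/2}$.*
4. *If (c) holds and two delay matrices for the weight $d$ and the same mode do not commute, then $R_d(t)\asymp t^{-1/4}$.*

**Remark 2.** By Lemma 3, each synchronous mode has multiplicity at most $q$. If a single scalar is exchanged, scale-free synchronization therefore implies $R_d(t)=O(t^{-1/2})$ with no further assumption. For any $q$, condition (b) holds if all $H_\sigma(sI-A_\sigma)^{-1}B_\sigma$ are positive real, since then $\|T_\sigma\|_{H_\infty}\le1$.

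### 5.1 Proof of Theorem 2

Clearly (d) implies (a). We show that (c) implies (b) and (d), and that each of (a) and (b) implies (c).

**(c) implies (b) and (d).** Lemma 7 and (7) give (b). By (4) and (5), for (d) we only need to estimate $\sum_{n\ge\alpha t}\|k_n(t)\|$ for large $t$.

Invert the Fourier transform, using a smooth cutoff $\chi$ of small support that equals one near each synchronous mode. By (7), the frequencies away from the modes contribute $O(\theta^n)$. Near one mode, Lemmas 6 and 7 give
$$\|M_{k+1}\cdots M_n(i\delta)\|\le Ce^{-c(n-k)\delta^2}.\tag{14}$$
Let $f_n(t)$ be the function with Fourier transform
$$\tilde f_n(\delta)=d\,\chi(\delta)\,\big[(T_{w_0}-I)Y_0M_1\cdots M_n\big](i\delta).$$
Since $(T_{w_0}-I)Y_0$ vanishes at zero, $\|\tilde f_n(\delta)\|\le C|\delta|e^{-cn\delta^2}$.

Up to $O(\theta^n)$, the cut-off transform of $k_{n+1}$ is $\tilde f_nZ_nb_{w_{n+1}}$. Replacing $Z_nb_{w_{n+1}}$ by its value at zero changes the inverse transform by at most $C\int\delta^2e^{-cn\delta^2}d\delta=O(n^{-3/2})$. Hence, with $N=\lfloor\alpha t\rfloor-2$,
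$$\sum_n\|k_n(t)\|\le Ct^{-1/2}+C\sum_{\text{modes}}\ \sum_{n>N}\|f_n(t)\|.\tag{15}$$

Use the Frobenius norm for the symmetrizing inner product. From $M_n(i\delta)^{-1}=I+i\delta G_n+O(\delta^2)$ we obtain $f_{n-1}=f_n+\dot f_nG_n+r_n$. Plancherel's theorem gives
$$\|f_n\|_{L^2}\le Cn^{-3/4},\qquad\|\dot f_n\|_{L^2}\le Cn^{-5/4},\qquad\|r_n\|_{L^2}\le Cn^{-7/4}.$$
Put $e_n=\int_{-\infty}^t\|f_n\|^2$. Because $G_n$ is self-adjoint, the main cross term is a total derivative, and
$$e_{n-1}-e_n=\operatorname{tr}\big(f_n(t)G_nf_n(t)^*\big)+O(n^{-5/2}).$$
Summing and using $G_n\ge\frac\kappa2I$ yields $\sum_{n>N}\|f_n(t)\|^2\le CN^{-3/2}$ for every $N\ge1$. Cauchy–Schwarz on dyadic ranges of $n$ gives $\sum_{n>N}\|f_n(t)\|\le CN^{-1/4}$. With (15), this proves (d).

**(b) implies (c).** At a synchronous mode $i\omega$, the matrix $T_\sigma$ is power bounded, so its eigenvalue $1$ is semisimple. If $y$ is a fixed vector, then $x=d(i\omega I-F_\sigma)^{-1}B_\sigma y$ satisfies $H_\sigma x=y$ and $A_\sigma x=i\omega x$. By Lemma 3, the geometric and algebraic multiplicities of the mode agree. So $S$ is diagonalizable.

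Fix a weight and a mode. Let $\mathcal S$ be the semigroup generated by the matrices $e^{-ipK_w}$ with $p\ge0$. By (9), its elements are limits of restrictions to $V$ of products $\prod_jT_{u_j}(i/n)^{\lfloor p_jn\rfloor}$. Hence $\mathcal S$ is bounded. Lemma 5 and (M2) give (c).

**(a) implies (c).** Fix $d$ with $R_d(t)\to0$.

*Step 1: $S$ is diagonalizable.* Otherwise some isolated agent has an output that is $O(1+t)$ and has norm at least $ct$ along a sequence $t\to\infty$. Make it the leader $N$ of a path of weight $d$ whose other agents start at zero. Then $\|z_0(t)\|\le C(1+t)(Ct)^N/N!$. This is at most $1$ if $N=\lceil\beta't\rceil$ with $\beta'$ large. Since $\sum_{j<N}\zeta_j=d(z_0-z_N)$ and $R_d$ is nonincreasing, we obtain
$$\inf_tR_d(t)>0\quad\text{if $S$ is not diagonalizable.}\tag{16}$$

Now fix a mode. Let $\mathcal S$ be as above, and let $\mathcal A$ be the unital algebra generated by the delay matrices. Steps 2 to 4 show that every $g\in\mathcal S$ is diagonalizable.

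*Step 2: two approximations of $g$.* Write $g=\prod_{j=1}^me^{-ip_jK_{u_j}}$ with $0<p_j\le1$. Constants may now depend on this representation. Put $X_j=(1-p_j)I+p_jT_{u_j}$ and
$$\Phi_n=X_1(i/n)^n\cdots X_m(i/n)^n,\qquad \Phi_n^-=X_m(-i/n)^n\cdots X_1(-i/n)^n .$$
Both have $\rho\le1$ by Lemma 3.

As in (9), $X_j(s)^n=J_j(s)e^{-nsK_j(s)}E_j(s)+O(\theta^n)$. Here $J_j$ and $E_j$ belong to the word $u_j$, and $K_j$ is analytic with $K_j(0)=p_jK_{u_j}$. In particular $\Phi_n\to gE_{u_m}$. With cyclic indices, and all functions evaluated at $s=i\lambda$, define
$$g_+(\lambda)=\prod_{j=1}^me^{-iK_j}E_jJ_{j+1},\qquad g_-(\lambda)=\prod_{j=1}^me^{-iK_j}(E_{j+1}J_j)^{-1}.$$
These are analytic, and $g_\pm(0)=g$.

Up to exponentially small errors, the eigenvalues of $\Phi_n$ are zeros and the eigenvalues of $g_+(1/n)$. Likewise, those of $\Phi_n^-$ are zeros and the eigenvalues of $g_-(-1/n)^{-1}$. Also $|\det g_\pm(\lambda)|=1+O(\lambda)$. It follows that
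$$\text{every eigenvalue of }g_\pm(\pm1/n)\text{ has modulus }1+O(1/n).\tag{17}$$
So every element of $\mathcal S$ has its spectrum on the unit circle. By (M1) and (M2), $\mathcal S$ is unitary, for a suitable inner product, on each composition factor of $V$ under $\mathcal A$.

We next show that $g_+'(0)-g_-'(0)\in\mathcal A$. Let $\Delta_{uv}$ be the derivative of $E_u(s)J_v(s)$ at zero. By the product rule it suffices to prove $\Delta_{uv}+\Delta_{vu}\in\mathcal A$.

On $|s|\le1/n$, (9) gives $T_{u^nv^n}=M+O(\theta^n)$, where $M=J_u\Lambda_u^nE_uJ_v\Lambda_v^nE_v$. We have $M(0)=E_v(0)$ and
$$MJ_u=J_u\,\Lambda_u^n(E_uJ_v)\Lambda_v^n(E_vJ_u).$$
Differentiate this identity at zero and apply $E_v(0)$. Using Cauchy's estimate and $E_{u^nv^n}=E_v(0)+O(\theta^n)$, we find
$$K_{u^nv^n}=nK_u+nK_v-\Delta_{uv}-\Delta_{vu}+O(n\theta^n).$$
Since $\mathcal A$ is closed, the claim follows.

*Step 3: the eigenvalues move by $O(1/n)$.* Fix an eigenvalue $\mu_0$ of $g$. Let $h(z)=\log^2(z/\mu_0)$ near $\mu_0$, and let $h=0$ near the other eigenvalues. On each composition factor $g$ is diagonalizable, so $h'(g)$ vanishes there. Thus $\operatorname{tr}(h'(g)X)=0$ for all $X\in\mathcal A$.

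By Step 2, the functions $\operatorname{tr}h(g_\pm(\lambda))$ therefore have the same derivative $\gamma$ at zero, where both vanish. By (17),
$$\pm\frac{\operatorname{Re}\gamma}{n}=-\sum_\mu\big(\arg(\mu/\mu_0)\big)^2+O(n^{-2}),$$
where $\mu$ runs over the eigenvalues of $g_\pm(\pm1/n)$ near $\mu_0$. The two signs together force $\operatorname{Re}\gamma=0$. Hence the eigenvalues of $\Phi_n$ near $\mu_0$ are $\mu_0+O(1/n)$.

*Step 4: $g$ is diagonalizable.* By (6) and $R_d\to0$, we have $\sum_{l\le N}\|k_l\|_{L^1}=o(N)$ uniformly in $w$. With (10) this gives, uniformly in $w$,
$$\sum_{l\le Cn^2}\|T_{w_1\cdots w_l}(i/n)\|=o(n^3).\tag{18}$$

The matrix $\Phi_n^n$ is a product of $mn^2$ factors $X_j(i/n)$. Let $\Psi_l$ be the product of the first $l$ factors. Each factor is the mean of an independent random matrix, equal to $T_{u_j}$ with probability $p_j$ and to $I$ otherwise. In the first case call the step active.

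Then $\|\Psi_l\|$ is at most $1/\min_jp_j$ times the expectation of the norm of the $l$-th random product, multiplied by the indicator that the next step is active. The random products that are followed by an active step belong to distinct prefixes of one word. So (18) gives $\sum_{l<mn^2}\|\Psi_l\|=o(n^3)$.

By (8), $\|\Phi_n^k\|\le C\|\Psi_l\|$ for $(k-1)mn\le l<kmn$. Therefore
$$\sum_{k\le n}\|\Phi_n^k\|=o(n^2).\tag{19}$$

Let $Q_n$ be the spectral projection of $\Phi_n$ for the eigenvalues near $\mu_0$, and let $\Omega_n=\log(\Phi_n/\mu_0)Q_n$. By Step 3 there is $\varepsilon\in(0,1/q)$ with $\rho(k\Omega_n)\le\frac14$ for $k\le\varepsilon n$.

For such $k$, on the range of $Q_n$, the matrix $k\Omega_n$ is the principal logarithm of $(\Phi_n/\mu_0)^k$, whose spectrum there lies in $|z-1|\le\frac13$. By Hermite interpolation, this logarithm is a polynomial in $(\Phi_n/\mu_0)^k$ of degree less than $q$, with bounded coefficients. Thus
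$$k\|\Omega_n\|\le C\sum_{0\le l<q}\|\Phi_n^{lk}\|.$$
Summing over $k\le\varepsilon n$ and using (19) gives $\Omega_n\to0$. Since $\Phi_n\to gE_{u_m}$, the eigenvalue $\mu_0$ of $g$ is semisimple.

*Step 5: a common inner product.* By Step 2, it suffices to show that $V$ is a direct sum of irreducible $\mathcal A$-modules. If not, some subquotient is a non-split extension of two irreducible modules. On it the delay matrices are block triangular, with two self-adjoint diagonal blocks.

Subtract a real multiple of $I$ from each delay matrix so that its second block has trace zero. This multiplies elements of $\mathcal S$ by scalars of modulus one. The resulting semigroup $\mathcal S'$ on the subquotient still consists of diagonalizable matrices.

Let $\mathcal U$ be the connected Lie group generated by the block diagonal parts of $\mathcal S'$. Its Lie algebra consists of skew-adjoint matrices, so it is the sum of its center and a compact semisimple algebra. By Schur's lemma the center is scalar on each block, and by the trace condition it is zero on the second. Hence $\mathcal U$ is a compact semisimple group times at most a circle, and is compact.

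The image of $\mathcal S'$ is dense in $\mathcal U$, since a closed subsemigroup of a compact group is a group. Krener's theorem [6] says that, for finitely many bracket-generating vector fields, the set reachable by forward flows of total duration at most one has nonempty interior. So the image of some bounded subset of $\mathcal S'$ contains a nonempty open subset of $\mathcal U$. By density and compactness, finitely many translates of this open set by images of elements of $\mathcal S'$ cover $\mathcal U$. Thus a bounded set $\mathcal S_1\subset\mathcal S'$ maps onto $\mathcal U$.

Given $g\in\mathcal S'$, choose $g_1\in\mathcal S_1$ such that $gg_1$ has identity diagonal blocks. Being diagonalizable, $gg_1$ equals $I$. Since $|\det g_1|=1$, this shows that $\mathcal S'$ is bounded. By (M2) the extension splits, a contradiction. ∎

### 5.2 Proof of Theorem 3

**Part 1.** By (16) we may assume that $S$ is diagonalizable. Fix a mode and take the constant word $\sigma\sigma\cdots$. Since $\operatorname{tr}K_\sigma$ is real, $|\det\Lambda_\sigma(i\delta)|\ge1-C\delta^2$. Hence $\rho(T_\sigma(i\delta))\ge1-C\delta^2$.

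With $\delta=N^{-1/2}$, (10) gives $\|k_n\|_{L^1}\ge cN^{-1/2}$ for $N<n\le2N$. Now apply (6).

**Part 2.** Here $\dim V=1$ for each mode, so (c) follows from Lemma 5. In Lemma 6 the $G_n$ are real numbers. Put $\tau_n=G_1+\dots+G_n$.

Each factor $e^{i\delta G_k}M_k(i\delta)$ has first derivative $O(\delta)$ and bounded second derivative. Apply (14) to the runs of undifferentiated factors. For $\psi_n=e^{i\delta\tau_n}\tilde f_n$ this gives
$$\|\psi_n''(\delta)\|\le C\big(1+n|\delta|+n^2|\delta|^3\big)e^{-cn\delta^2}.$$
Thus $\|\psi_n\|_{L^1}\le C/n$ and $\|\psi_n''\|_{L^1}\le C$. Integrating by parts twice gives
$$\|f_n(t)\|\le\frac{C}{n+(t-\tau_n)^2}.$$
The $\tau_n$ are at least $\kappa/2$ apart, so $\sum_{n>N}\|f_n(t)\|\le CN^{-1/2}$. Now use (15) and part 1.

**Part 3.** For one model, use (9) in place of Lemma 6. An analytic change of basis splits $(I-\Lambda_\sigma(s))/s$ into blocks according to the distinct eigenvalues $\lambda$ of $K_\sigma$. Since $K_\sigma$ is diagonalizable, the corresponding blocks of $\Lambda_\sigma$ are $(1-s\lambda)I+O(s^2)$. The argument of part 2 applies to each block.

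**Part 4.** The upper bound is Theorem 2. Suppose $K_u$ and $K_v$ do not commute, and put $g(x)=e^{-ixK_u}e^{-ixK_v}$. This matrix is unitary for real $x$. By Rellich's theorem, its eigenvalues near $x=0$ are $e^{i\phi_j(x)}$ with real analytic $\phi_j$.

If all $\phi_j$ were linear, then $\operatorname{tr}g(x)=\operatorname{tr}e^{-ix(K_u+K_v)}$. But the coefficients of $x^4$ on the two sides differ by $\frac1{24}\|K_uK_v-K_vK_u\|_F^2\ne0$. So there is a compact interval $\mathcal I\subset(0,\infty)$ on which the multiplicities are constant and one phase $\phi$ has $|\phi''|\ge c$.

By (9), locally uniformly for complex $x$,
$$\Phi(x):=T_u(ix/\ell)^\ell\,T_v(ix/\ell)^\ell=g(x)E_v+O(1/\ell).$$
Work on a small complex neighborhood of $\mathcal I$, with $\ell$ large. Let $Q$ be the spectral projection of $\Phi$ for the eigenvalues near $e^{i\phi}$. The matrix $g$ is scalar on its corresponding spectral subspace: for real $x$ this follows from unitarity, and for complex $x$ from analyticity. Hence $e^{-i\phi}\Phi Q=Q+O(1/\ell)$. For $m\le2\ell$, the function
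$$\Psi=\big(e^{-i\phi}\Phi|_{\operatorname{ran}Q}\big)^{-m}Q$$
is therefore analytic and uniformly bounded, and $\Phi^m\Psi=e^{im\phi}Q$.

Let $w_1w_2\cdots$ be periodic with period $u^\ell v^\ell$, which has length $p=\ell(|u|+|v|)$. Put $N=\ell p$. For $N<n\le2N$, let $m=\lceil n/p\rceil\in(\ell,2\ell]$. By (10),
$$\operatorname{rank}Q=\ell\,e^{-im\phi(x)}\operatorname{tr}\big(\hat k_n(ix/\ell)\,\Omega(x)\big),\qquad \Omega=\ell^{-1}B_{w_n}T_{w_{n+1}\cdots w_{mp}}\Psi\,(T_{w_0}-I)^{-1},$$
with the transfer matrices evaluated at $ix/\ell$. By (8) and (10), $\Omega$ is uniformly bounded on the complex neighborhood. So it is uniformly bounded in $C^1(\mathcal I)$.

Van der Corput's lemma [12, Ch. VIII] states that $\|\int_{\mathcal I}e^{i\psi}\Omega\,dx\|\le C(\min|\psi''|)^{-1/2}\|\Omega\|_{C^1}$ for a smooth real phase $\psi$. Integrate the last identity over $\mathcal I$, write $\hat k_n$ as an integral over $t$, and apply the lemma with $\psi=-m\phi(x)-xt/\ell$. This gives
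$$1\le C\ell\,m^{-1/2}\|k_n\|_{L^1}.$$
Thus $\|k_n\|_{L^1}\ge cN^{-1/4}$ for $N<n\le2N$. By (6), $R_d(N/\beta)\ge cN^{-1/4}$ for $N=\ell^2(|u|+|v|)$ and all large $\ell$. Monotonicity of $R_d$ completes the proof. ∎

## 6 Examples

### 6.1 A collaborative protocol

The continuous-time example of [13] uses the design of [8] with a target model whose eigenvalues are $0$ and $\pm i$. The stability proof in [8] shows that the exchanged protocol states synchronize along with the outputs. In an isolated agent, the modes other than those of the target model decay. So the synchronous modes are simple, and Theorem 3 gives
$$R_d(t)\asymp t^{-1/2}.$$
One bound thus covers every network of these agents with in-degrees at most $d$, whatever its size and whichever links are missing.

### 6.2 Planar integrators

Let $\dot z_j=-B_{\sigma_j}\zeta_j$ in $\mathbb R^2$, with gains chosen from
$$B_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B_3=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
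Here $V=\mathbb C^2$ and $K_w=d^{-1}\sum_nB_{w_n}^{-1}$. All pairs synchronize because each $-B_\sigma$ is Hurwitz.

On a ring using models 1 and 2, the function $\sum_jz_j^{\mathsf T}B_{\sigma_j}^{-1}z_j$ has derivative $-d\sum_j\|z_j-z_{j+1}\|^2$. So the ring synchronizes, and Theorem 1 applies. Either model alone gives $R_d(t)\asymp t^{-1/2}$. Together they give $R_d(t)\asymp t^{-1/4}$, because $B_1$ and $B_2$ do not commute.

Model 3 alone also achieves scale-free synchronization, since $-\lambda B_3$ is Hurwitz whenever $\operatorname{Re}\lambda>0$. Its delay matrix is not diagonalizable. It therefore achieves weak synchronization on every graph, but not uniformly.

## 7 Conclusion

For finitely many continuous-time linear models, synchronization of the exchanged variables on pairs and rings implies weak synchronization on every graph. For bounded in-degrees and initial states, the convergence is uniform exactly when the models are string stable. If a synchronous mode is present, the uniform rate then lies between $t^{-1/2}$ and $t^{-1/4}$, and both ends occur.

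We have not determined the exact rate for several models with a repeated mode when all their delay matrices commute. Nonlinear protocols, and collaborative protocols whose exchanged states do not synchronize, are not covered.
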